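\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Exact Distributed Nash Equilibrium Seeking for Strongly Monotone Mixed-Order Games with Two Gaussian Neurons per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are put into Nash equilibrium seeking strategies to approximate unknown dynamics, and the usual guarantee is semi-global convergence to a neighborhood of the equilibrium. This paper shows that approximation is not needed. We consider strongly monotone games with Lipschitz gradients on a connected undirected graph. The players are integrator chains of mixed orders that measure their own states exactly and are subject to unknown Lipschitz dynamics and arbitrary bounded disturbances. Each player uses linear feedback and a Gaussian network of common width, trained by the plain gradient law with no robustifying term. For sufficiently fast consensus, the actions converge globally and exactly for all such uncertainties if and only if each feedback gain exceeds the player's Lipschitz constant and each network has two centers that differ in the player's own coordinate. The inputs stay bounded, while the weights may grow like $t^{1/3}$. If the squared norm of the weights is capped at $W_{\max}$, the worst-case ultimate error has exact order $W_{\max}^{-1/2}$ for large $W_{\max}$. For bounded dynamics, exact convergence extends to smooth bounded networks that can reproduce the sign of the tracking error in a nondegenerate way. If all $N$ players instead share one hidden layer and one input, then $N+1$ neurons are needed to cover every equilibrium location, and with large enough gains they suffice for the time-averaged squared error to vanish.
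\end{abstract}

\section{Introduction}
When the players of a game are physical systems, a Nash equilibrium has to be reached by feedback and with local information. Distributed strategies are available for single integrators \cite{YeHu,Gadjov}, for integrator chains with modeled disturbances \cite{Romano}, for smooth unknown perturbations \cite{YeESO} and for unknown linear agents \cite{Wang}. Ye, Ding and Yin \cite{Source} let first- and second-order players take part in the same game, and assumed only that the unknown dynamics are Lipschitz and the disturbances bounded. Their strategy relies on a radial basis function neural network (RBFNN). It reaches any given neighborhood of the equilibrium from any given bounded set under three conditions. The network must approximate the dynamics with weights of known size, a robustifying term must dominate the disturbance and the approximation error, and the gains must be raised according to the desired accuracy.

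These conditions come from the classical theory of adaptive neural control \cite{Sanner,Polycarpou}, which compares the adapted weights with those of a good approximant. In a game this is expensive. A fixed hidden layer needs on the order of $\varepsilon^{-N}$ neurons to approximate all $1$-Lipschitz functions of $N$ actions within $\varepsilon$ on a cube \cite{Pinkus}. Later work obtains asymptotic convergence by adding an integral sign feedback for smooth disturbances \cite{Patre} or by imposing a sector bound on the approximation error \cite{Hayakawa}. Random features reduce the network size when the dynamics lie in a kernel space \cite{Boffi}. In all of these, the network serves as an approximator. Moreover, the gradient law is rarely left unmodified under disturbances, because parameters can drift and errors can burst \cite{Anderson,Ioannou}.

Yet the example in \cite{Source} uses eleven neurons on a ten-dimensional input, far too few for any such approximation. This raises the question of what a network must be able to do for the players to reach the equilibrium. We show that it has to reproduce the \emph{sign of the tracking error}, and need not reproduce the dynamics at all. Under the assumptions of Section \ref{problem} and with sufficiently fast consensus, the contributions are as follows.
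\begin{enumerate}
\item For Gaussian networks of common width and the unmodified gradient law, we give a necessary and sufficient condition for global and exact seeking under all Lipschitz dynamics and bounded disturbances (Theorem \ref{T1}). Two neurons per player suffice for any number of players and any orders, and one neuron does not. The gains depend neither on the initial state nor on the disturbances.
\item With the weight projection of \cite{Source}, all signals are bounded and the ultimate error is $O(W_{\max}^{-1/2})$ from every initial state (Theorem \ref{T2}). This order is sharp. In contrast, the error bound in \cite{Source} increases with $W_{\max}$ at fixed gains.
\item For bounded dynamics, exact convergence holds for general smooth bounded activations under a strict sign condition, whose non-strict form is necessary (Theorem \ref{T3}). For a shared hidden layer with a shared input, the critical size is $N+1$, with sufficiency proved in the time-averaged sense (Theorem \ref{T4}).
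\end{enumerate}

The main tool is an alignment inequality (Lemma \ref{align}). It says that the weights of a Gaussian network can drift only in one direction, and that this direction is a restoring force. The network thus turns itself into a high-gain feedback. Adaptive high gain is classical, as is its use to dominate interconnections \cite{Gavel}. The exponent $1/3$ already appears in a scalar example for the law $\dot k=x^2$ \cite[Sec.~1.1.2]{Berger}, and exact disturbance rejection is attainable by other means, such as funnel control \cite{Berger}. To our knowledge, it is new that the standard neural law does this by itself, for every network size from two upward. The averaging step in Theorem \ref{T4} resembles the calibration argument of \cite{Vovk}.

Section \ref{prelim} collects preliminaries and Section \ref{problem} states the problem. The strategy and its analysis occupy Section \ref{main}. Section \ref{example} works out an example, and Section \ref{conc} concludes.

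\section{Preliminaries}\label{prelim}
Norms are Euclidean unless marked otherwise, $s_\pm=\max\{\pm s,0\}$, and $\iota_i$ is the $i$th unit vector of $\mathbb R^N$.

\textbf{Algebraic graph theory:} Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$, $N\ge2$, with adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. Put $\mathcal M=\mathcal L\otimes I_N+\operatorname{diag}\{a_{11},a_{12},\dots,a_{NN}\}$. If $\mathcal G$ is connected, then $\mathcal M$ is positive definite \cite{YeHu}.

\textbf{Radial basis function neural networks:} A network with $q$ neurons has output $\hat W^TS(\xi)$, where $S:\mathbb R^N\to\mathbb R^q$ is fixed and $\hat W$ is adapted. We call it \emph{Gaussian} if the entries of $S(\xi)$ are $\exp(-\|\xi-\mu_j\|^2/\rho^2)$, with centers $\mu_j$ and a common width $\rho>0$. Along a line, these entries take the form
\begin{equation}\label{gauss}
\psi_j(s)=\alpha_j\exp\big(-(s-\nu_j)^2/\rho^2\big),\qquad\alpha_j>0.
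\end{equation}

Let $\psi:\mathbb R\to\mathbb R^q$ be any $\mathcal C^2$ curve with $\psi(0),\psi'(0)$ linearly independent. Let $\mathbf a,\mathbf b$ be the orthonormal pair obtained from these two vectors by the Gram--Schmidt process, and define
\[
\phi_0=\mathbf a^T\psi,\quad\phi_1=\mathbf b^T\psi,\quad\phi_2=\psi-\phi_0\mathbf a-\phi_1\mathbf b,
\]
and $\ell(s)=s\phi_1(s)$. The next two lemmas are proved in the Appendix.

\begin{Lemma}\label{geom}
There are $C_0\ge1$ and an interval $I=[-\delta_0,\delta_0]$, $0<\delta_0\le1$, on which
\begin{equation}\label{G}
\begin{gathered}
\phi_0(s)>0,\qquad\|\phi_2(s)\|\le C_0\ell(s),\\
\min\{1,|s|\}\|\psi(s)\|\le C_0\sgn(s)\phi_1(s).
\end{gathered}
\end{equation}
If $\psi$ is given by \eqref{gauss} and the $\nu_j$ are not all equal, then $\psi(0),\psi'(0)$ are independent and \eqref{G} holds with $I=\mathbb R$.
\end{Lemma}

\begin{Lemma}\label{loop}
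Let $M$ be a continuous map from a nonzero subspace $\mathcal U\subseteq\mathbb R^N$ into a finite-dimensional space. Suppose that every linear functional that is nonnegative on $M(\mathcal U)$ vanishes on it. Then there is a nonconstant periodic $\mathcal C^1$ curve $\mathbf e(t)\in\mathcal U$ such that $M(\mathbf e(t))$ has zero mean.
\end{Lemma}

\section{Problem Description}\label{problem}
Player $i$ has a cost $f_i(\mathbf x)$, where $\mathbf x=[x_1,\dots,x_N]^T$. Its action $x_i\in\mathbb R$ obeys
\begin{equation}\label{plant}
x_i^{(r_i)}=u_i+g_i(\mathbf x)+d_i(t),
\end{equation}
where $r_i\ge1$ is its order, $u_i$ its input, $g_i$ its unknown dynamics and $d_i$ its disturbance. The player knows $r_i$ and $\nabla_if_i=\partial f_i/\partial x_i$, and measures $x_i,\dots,x_i^{(r_i-1)}$. The case $r_i\in\{1,2\}$ is the model of \cite{Source}.

\begin{Assumption}\label{A1}
The map $\mathcal P=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$ is globally Lipschitz with constant $l$, and $(\mathbf x-\mathbf z)^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf z))\ge m\|\mathbf x-\mathbf z\|^2$ for some $m>0$ and all $\mathbf x,\mathbf z$.
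\end{Assumption}
\begin{Assumption}\label{A2}
The communication graph $\mathcal G$ is undirected and connected.
\end{Assumption}
\begin{Assumption}\label{A3}
For all $\mathbf x,\mathbf z$, $|g_i(\mathbf x)-g_i(\mathbf z)|\le\eta_i\|\mathbf x-\mathbf z\|_\infty$. Each $d_i$ is measurable and bounded.
\end{Assumption}

By Assumption \ref{A1}, the game has a unique Nash equilibrium $\mathbf x^*$, which is the zero of $\mathcal P$. The goal is $\mathbf x(t)\to\mathbf x^*$ from every initial state.

\begin{Remark}
No bound on $d_i$ or on $g_i(\mathbf x^*)$ is known to the players. No relation is assumed between $g_i$ and the networks, so there are no ideal weights and no approximation domain.
\end{Remark}

\section{Main Results}\label{main}
\subsection{Method Establishment}
Each player generates a reference $z_i$ and an estimate $\mathbf y_i=[y_{i1},\dots,y_{iN}]^T$ of all references by the scheme of \cite{YeHu}:
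\begin{equation}\label{gen}
\begin{aligned}
\dot z_i&=-\kappa_1\nabla_if_i(\mathbf y_i),\\
\dot y_{ij}&=-\kappa_2\Big(\sum_{k=1}^Na_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-z_j)\Big).
\end{aligned}
\end{equation}
The gains $\kappa_1,\kappa_2>0$ are required to satisfy
\begin{equation}\label{fast}
\frac{\kappa_2}{\kappa_1}\lambda_{\min}(\mathcal M)>l\sqrt N+\frac{l^2(1+\sqrt N)^2}{4m}.
\end{equation}
Following an idea of \cite{Romano}, we treat all orders alike through the predicted action $\bar x_i=(1+\frac{d}{dt})^{r_i-1}x_i$. It equals $x_i$ for a first-order player and $x_i+\dot x_i$ for a second-order player. Put $e_i=\bar x_i-z_i$. The network input $\xi_i$ is $\mathbf y_i$ with its $i$th entry replaced by $\bar x_i$. The control and adaptation laws are
\begin{align}
u_i&=-k_ie_i-\hat W_i^TS_i(\xi_i)-\sum_{j=1}^{r_i-1}\binom{r_i-1}{j-1}x_i^{(j)},\label{ctrl}\\
\dot{\hat W}_i&=\beta_iS_i(\xi_i)e_i-\gamma_i\hat W_i,\label{adapt}
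\end{align}
where $k_i,\beta_i>0$. In the \emph{plain law}, $\gamma_i=0$. In the \emph{projected law}, which is the one used in \cite{Source}, $\|\hat W_i(0)\|^2\le W_{\max}$ and
\[
\gamma_i=\beta_i\big(e_i\hat W_i^TS_i(\xi_i)\big)_+/W_{\max}\quad\text{if }\|\hat W_i\|^2=W_{\max},
\]
with $\gamma_i=0$ otherwise. This keeps $\|\hat W_i\|^2\le W_{\max}$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. From \eqref{plant} and \eqref{ctrl},
\begin{equation}\label{err}
\dot e_i=-k_ie_i-\hat W_i^TS_i(\xi_i)+g_i(\mathbf x)+d_i-\dot z_i.
\end{equation}

\begin{Remark}
For a first-order player, \eqref{ctrl} differs from the law of \cite{Source} in two ways. The robustifying term is deleted, and one entry of the network input is the player's actual action. For higher orders, \eqref{gen} is driven by references, whereas \cite{Source} uses the actual actions of second-order players.
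\end{Remark}

\begin{Lemma}\label{genlem}
Under Assumptions \ref{A1}--\ref{A2} and \eqref{fast}, $\mathbf z-\mathbf x^*$, $\mathbf y_i-\mathbf x^*$ and $\dot{\mathbf z}$ decay exponentially.
\end{Lemma}
\begin{Proof}
The argument is that of \cite{YeHu}. Let $\tilde{\mathbf z}=\mathbf z-\mathbf x^*$, and let $\tilde{\mathbf y}$ stack the vectors $\mathbf y_i-\mathbf z$. Since $\|\dot{\mathbf z}+\kappa_1\mathcal P(\mathbf z)\|\le\kappa_1l\|\tilde{\mathbf y}\|$, the derivative of $\frac12(\|\tilde{\mathbf z}\|^2+\|\tilde{\mathbf y}\|^2)$ is at most
\begin{multline*}
-\kappa_1m\|\tilde{\mathbf z}\|^2+\kappa_1l(1+\sqrt N)\|\tilde{\mathbf z}\|\|\tilde{\mathbf y}\|\\
-(\kappa_2\lambda_{\min}(\mathcal M)-\kappa_1l\sqrt N)\|\tilde{\mathbf y}\|^2,
\end{multline*}
which is negative definite by \eqref{fast}.
\end{Proof}

\subsection{Convergence Analysis}
We begin with three observations. The letters $c,C$ denote positive constants that do not depend on time.

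\emph{From errors to actions.} The signals $\chi_j=(1+\frac d{dt})^j(x_i-x_i^*)$ satisfy $\dot\chi_j=-\chi_j+\chi_{j+1}$ and $\chi_{r_i-1}=e_i+z_i-x_i^*$. Each of these filters has unit gain, so
\begin{equation}\label{filter}
\begin{gathered}
\|\chi_j\|_{L^p(0,T)}\le\|e_i\|_{L^p(0,T)}+C,\quad p\in\{2,\infty\},\\
\limsup_{t\to\infty}|\chi_j|\le\limsup_{t\to\infty}|e_i|
\end{gathered}
\end{equation}
for $0\le j<r_i$. The derivatives of $x_i$ of order less than $r_i$ are linear combinations of the $\chi_j$.

\emph{Prescribed errors.} Start \eqref{gen} at $\mathbf z=\mathbf y_i=\mathbf x^*$ and take any $\mathcal C^1$ signal $\mathbf e(t)$. Let $x_i$ solve $(1+\frac d{dt})^{r_i-1}(x_i-x_i^*)=e_i$, and let $\hat W_i$ solve \eqref{adapt} from zero. This is a closed-loop solution for the disturbance
\begin{equation}\label{presc}
d_i=\dot e_i+k_ie_i+\hat W_i^TS_i(\xi_i)-g_i(\mathbf x).
\end{equation}
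Suppose that the plain law is used, $\mathbf e$ is periodic and nonconstant, and every $S_i(\xi_i)e_i$ has zero mean. Then the weights are periodic, $\mathbf x$ can be chosen periodic and is nonconstant, and \eqref{presc} is bounded. We call this a \emph{sustained oscillation}.

\emph{Reduction to a scalar loop.} Define
\[
\psi_i(s)=\sqrt{\beta_i}\,S_i(\mathbf x^*+s\iota_i),\quad\Delta_i=\sqrt{\beta_i}\,S_i(\xi_i)-\psi_i(e_i).
\]
Here $i$ labels the player, and we drop it when one player is considered. Write $\hat W/\sqrt\beta=W+U$, so that
\begin{equation}\label{scalar}
\begin{aligned}
\dot e&=-ke-W^T\psi(e)+h,\\
\dot W&=\psi(e)e-\gamma W,\qquad W(0)=0,
\end{aligned}
\end{equation}
where $\dot U=\Delta e-\gamma U$ and
\begin{equation}\label{force}
h=g(\mathbf x)+d-\dot z-n,\quad n=U^T\psi(e)+\hat W^T\Delta/\sqrt\beta.
\end{equation}
By Lemma \ref{genlem}, $\xi_i-\mathbf x^*-e_i\iota_i$ decays exponentially. For a Gaussian network, the decay of $S$ and of its gradient gives $\|S(\xi)e\|\le C$ and $(1+|e|)\|\Delta\|\le C\exp(-ct)$, whatever $e$ does. Hence $\|\hat W\|\le C(1+t)$, and $U$ and $n$ are bounded independently of $k$, $g$ and $d$.

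The next three lemmas concern \eqref{scalar} with $k>0$ and any locally bounded measurable $\gamma\ge0$. We assume that $\psi$ is bounded, that \eqref{G} holds on $I$, and that $e(t)\in I$. Decompose
\[
W=w\mathbf a+\theta\mathbf b+R,\qquad R\perp\mathbf a,\mathbf b.
\]
With all functions evaluated at $e$,
\[
\dot w=e\phi_0-\gamma w,\quad\dot\theta=\ell-\gamma\theta,\quad\dot R=e\phi_2-\gamma R.
\]
Since $\ell\ge0$, we have $\theta\ge0$.

\begin{Lemma}\label{align}
Given $E,F\ge0$, put
\[
\Lambda=1+E+\frac{F}{\min\{\|\psi(s)\|:s\in I,\ |s|\le F/k\}}.
\]
For each $\epsilon\in(0,1]$ there is $K_\epsilon$, depending only on $\epsilon$, $\psi$ and $I$, such that
\begin{equation}\label{al}
\|W-\theta\mathbf b\|\le\epsilon\theta+K_\epsilon\Lambda
\end{equation}
holds in the following cases.
\begin{enumerate}
\item[(a)] It holds on $[0,T]$ if $|h|\le F$ and $|e|\le E$ on $[0,T]$.
\item[(b)] It holds for all large $t$ if $|h|\le F$ and $|e|\le E$ for all large $t$ and $\int_0^\infty\gamma=\infty$.
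\end{enumerate}
\end{Lemma}
\begin{Proof}
The energy $e^2+w^2+\|R\|^2$ can grow while $e$ is so small that $\theta$ hardly moves. We remove this growth by two dead zones. Let $\delta=\epsilon/(2C_0)$ and
\begin{gather*}
B=1+F/\min\{\phi_0(s):s\in I,\ |s|\le1\},\\
\tilde w=\sgn(w)(|w|-B)_+,\\
\lambda=\min\{1,(w\sgn(e)-B+1)_+\}.
\end{gather*}
Define
\begin{equation}\label{H}
H=\|R\|^2+\tilde w^2+(e^2-\delta^2)_++\lambda\min\{e^2,\delta^2\}.
\end{equation}
This function is locally Lipschitz in $(e,w,R)$, also across $e=0$, so $H(t)$ is absolutely continuous. Its last two terms have zero derivative when $e=0$. When $e\ne0$, we have $\dot\lambda\le|e|\|\psi\|$, because $\lambda$ varies only where $w\sgn(e)\ge0$. Also, $\dot e=0$ almost everywhere on $\{|e|=\delta\}$, so this set can be assigned to either case below. We use $\tilde ww\ge\tilde w^2$, the abbreviation $Q=\gamma(\|R\|^2+\tilde w^2)$, and
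\[
e\dot e=-ke^2+eh-we\phi_0-\theta\ell-eR^T\phi_2.
\]

Suppose $|e|<\delta$. Then
\begin{multline*}
\tfrac12\dot H+Q\le(1-\lambda)eR^T\phi_2-\lambda\theta\ell+\tfrac12|e|^3\|\psi\|\\
+(\tilde w-\lambda w)e\phi_0+\lambda F|e|.
\end{multline*}
Checking the three ranges of $w\sgn(e)$ separated by $B-1$ and $B$ gives
\[
(\tilde w-\lambda w)e\le-\lambda(B-1)|e|-(\tilde we)_-.
\]
Moreover, $(B-1)\phi_0\ge F$. By \eqref{G}, both $|e|\|\phi_2\|$ and $|e|^3\|\psi\|$ are at most $C_0\delta\ell$. Therefore
\begin{equation}\label{in}
\tfrac12\dot H+Q\le C_0\delta(\sqrt H+1)\ell-\lambda\theta\ell-(\tilde we)_-\phi_0.
\end{equation}

Suppose $|e|\ge\delta$. The terms $eR^T\phi_2$ cancel and $|w-\tilde w|\le B$, so
\begin{equation}\label{out}
\tfrac12\dot H+Q\le|e|\big(F-k|e|+(B+1)\|\psi\|\big)-\theta\ell.
\end{equation}
Here $F-k|e|\le(\Lambda-1)\|\psi\|$, and $|e|\|\psi\|\le C_0\ell/\delta$ by \eqref{G}.

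Put $Z_0=(\Lambda+B)/\delta^2\ge\max\{1,E\}$. Since $\theta\ell\ge0$ and $Q\ge\gamma(H-E^2)$, both cases yield
\[
\tfrac12\dot H\le C_0\delta(\sqrt H+Z_0)\ell-\gamma(H-E^2).
\]
Let $Z=\sqrt H-\epsilon\theta$. Whenever $Z>Z_0$, we have $\sqrt H>Z_0$ and hence $\frac d{dt}\sqrt H\le\epsilon\ell-\gamma(\sqrt H-Z_0)$. Subtracting $\epsilon\dot\theta$ gives
\[
\dot Z\le-\gamma(Z-Z_0).
\]
In case (a), $Z(0)\le E$, so $Z\le Z_0$ throughout. In case (b), $Z\le Z_0+1$ for all large $t$. Finally, $\|W-\theta\mathbf b\|\le\sqrt H+B$, and $B\le C\Lambda$ because $F\le\|\psi(0)\|\Lambda$. This proves \eqref{al}.
\end{Proof}

Two consequences are proved in the Appendix. The first says that a Gaussian network, however large its weights become, adds only a constant to the bound $F/k$ given by the linear feedback.

\begin{Lemma}\label{gain}
Let $\psi$ be given by \eqref{gauss}, with the $\nu_j$ not all equal. There is $K$, depending only on $\psi$, with the following properties.
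\begin{enumerate}
\item[(a)] If $|h|\le F$ on $[0,T]$, then $|e|\le|e(0)|+F/k+K(1+1/k)$ on $[0,T]$.
\item[(b)] If $e$ is bounded, $\int_0^\infty\gamma=\infty$ and $|h|\le F$ for all large $t$, then $\limsup|e|\le F/k+K(1+1/k)$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{conv}
(a) If $\gamma=0$ and $h,e$ are bounded, then $e\to0$, $W^T\psi(e)$ is bounded, and $\int_0^Te^2+\|W(T)\|=O(T^{1/3})$. Moreover, either $W$ is bounded, or $\|W\|\to\infty$ and $W/\|W\|\to\mathbf b$.

(b) In case (b) of Lemma \ref{align}, let $W$ be bounded and put $\underline\theta=\liminf\theta$. There is $C$, depending only on $\psi,I,k,E,F$, such that $\underline\theta\ge C$ implies $\limsup|e|\le C/\underline\theta$.
\end{Lemma}

We can now state the main result.

\begin{Theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A2} and \eqref{fast} hold, and fix $\eta_1,\dots,\eta_N$. Let each player use \eqref{gen}, \eqref{ctrl} and the plain law, with a Gaussian network and any $\beta_i>0$. The following statements are equivalent.
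\begin{enumerate}
\item For all $g_i,d_i$ satisfying Assumption \ref{A3} and every initial state, $\mathbf x(t)\to\mathbf x^*$.
\item For every $i$, $k_i>\eta_i$ and the network of player $i$ has two centers with different $i$th coordinates.
\end{enumerate}
If they hold, then $x_i^{(j)}\to0$ for $1\le j<r_i$, every $u_i$ is bounded, and
\begin{equation}\label{rate}
\int_0^T\|\mathbf x-\mathbf x^*\|^2dt+\sum_i\|\hat W_i(T)\|=O(T^{1/3}).
\end{equation}
Each $\hat W_i$ is either bounded or satisfies $\hat W_i/\|\hat W_i\|\to\mathbf b_i$, where $\mathbf b_i$ depends only on the network and on $\mathbf x^*$. If every $d_i$ is a constant plus a square-integrable function, then all weights are bounded.
\end{Theorem}
\begin{Proof}
\emph{Sufficiency.} Under 2), each $\psi_i$ has the form \eqref{gauss} with the $\nu_j$ not all equal. For $T$ in the interval of existence, let $E_T=\max_i\max_{[0,T]}|e_i|$. By \eqref{filter} and \eqref{force}, $|h_i|\le\eta_iE_T+C$ on $[0,T]$. Lemma \ref{gain}(a) gives
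\begin{equation}\label{small}
E_T\le\max_i(\eta_i/k_i)\,E_T+C.
\end{equation}
Thus $E_T$ is bounded independently of $T$. The solution exists for all time, and all $e_i,h_i$ are bounded. Lemma \ref{conv}(a), \eqref{filter} and the boundedness of $U_i$ and $n_i$ give every assertion except the last.

For the last, put $J_i=\int_0^Te_i^2$ and $J=\sum_iJ_i$. Each $U_i$ converges exponentially. Hence \eqref{filter} and \eqref{force} provide constants $\bar h_i$ with $\int_0^T(h_i-\bar h_i)^2\le C(1+J)$. For a fixed player, let $\bar w=\bar h/\phi_0(0)$. Then
\begin{align*}
\tfrac12\tfrac d{dt}\big(e^2+\|W-\bar w\mathbf a\|^2\big)&=-ke^2+e(h-\bar w\phi_0(e))\\
&\le Ce^2+(h-\bar h)^2.
\end{align*}
Since $\ell\ge ce^2$ on the bounded range of $e$, integration gives
\[
c^2J_i^2\le\theta_i(T)^2\le\|W_i(T)-\bar w_i\mathbf a_i\|^2\le C(1+J).
\]
Summing over $i$ yields $J^2\le C(1+J)$. So $J$ is bounded, and so are the weights.

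\emph{Necessity.} Suppose $k_i\le\eta_i$ for some $i$. Take $g_i=k_i(x_i-x_i^*)$, and $g_j=0$, $e_j=0$ for $j\ne i$. Prescribe $x_i-x_i^*=t$, so that $e_i=t+r_i-1$. Then $S_i(\xi_i)e_i$ is integrable and $\hat W_i$ is bounded. The disturbance \eqref{presc} equals $1+k_i(r_i-1)+\hat W_i^TS_i(\xi_i)$, which is bounded, although $x_i$ diverges.

Suppose instead that all centers of player $i$ have the same $i$th coordinate. Then $\psi_i(s)$ is a positive scalar function times a fixed vector. Thus $s\,v^T\psi_i(s)$ is nonnegative for all $s$ only if it is identically zero. Lemma \ref{loop}, applied to $M(s\iota_i)=s\psi_i(s)$, produces a sustained oscillation.
\end{Proof}

\begin{Remark}\label{local}
For $k_i\ge1$, the additive constant in Lemma \ref{gain}(a) is at most $2K$. Hence, if the $g_i$ are only locally Lipschitz, the conclusions still hold semi-globally for the same networks. Given bounds on the initial state and the disturbances, let $F$ bound all $|h_i|$ as long as $E_T\le E_0+2K+2$, and take $k_i\ge\max\{1,F\}$. Then $E_T\le E_0+2K+1$ for all $T$ by continuity, which replaces \eqref{small}.
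\end{Remark}

Growing weights amount to a growing feedback gain, which one would cap in an implementation. The next theorem gives the cost of the cap.

\begin{Theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3}, \eqref{fast} and condition 2) of Theorem \ref{T1} hold, and let the Gaussian networks use the projected law. Then all signals are bounded and
\[
\limsup_{t\to\infty}\Big(|x_i-x_i^*|+\sum_{j=1}^{r_i-1}|x_i^{(j)}|\Big)\le\frac{C^*}{\sqrt{W_{\max}}}
\]
for every $i$, where $C^*$ depends neither on $W_{\max}$ nor on the initial state. It depends on $g_i,d_i$ only through the $\eta_i$ and a bound $D$ on $|g_i(\mathbf x^*)+d_i(t)|$.
\end{Theorem}
\begin{Proof}
Inequality \eqref{small} holds for any $\gamma_i\ge0$, and the weights are bounded by construction. So all signals are bounded. Below, $C^*$ denotes various constants with the stated dependence. Put $E_\infty=\max_i\limsup|e_i|$.

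If $\int_0^\infty\gamma_i<\infty$, then $\int_0^t\ell_i=\theta_i(t)+\int_0^t\gamma_i\theta_i$ is bounded. As $\dot e_i$ is bounded, Barbalat's lemma gives $e_i\to0$.

If $\int_0^\infty\gamma_i=\infty$, then $U_i\to0$, because $\Delta_ie_i$ is integrable. Hence $n_i\to0$, and $|h_i|\le\eta_iE_\infty+D+1$ for all large $t$. Lemma \ref{gain}(b), applied to all such players, gives $E_\infty\le\max_i(\eta_i/k_i)E_\infty+C^*$. Thus $E_\infty\le C^*$.

Fix a player of the second kind. By Lemma \ref{align}(b) with $\epsilon=1$, we have $\|\hat W\|/\sqrt\beta\le2\theta+C^*$ for all large $t$. At such times, $\gamma>0$ is possible only if
\[
\theta\ge\theta_*=\tfrac12\big(\sqrt{W_{\max}/\beta}-C^*\big).
\]
This happens at arbitrarily late times, and $\dot\theta=\ell\ge0$ while $\theta<\theta_*$. Therefore $\liminf\theta\ge\theta_*$. Lemma \ref{conv}(b) gives $E_\infty\le C^*/\sqrt{W_{\max}}$ once $W_{\max}$ exceeds a constant of type $C^*$. For smaller $W_{\max}$, the same estimate follows from $E_\infty\le C^*$. Now apply \eqref{filter}.
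\end{Proof}

Neither exponent can be improved for any of these networks, whatever its size.

\begin{Proposition}
Let Assumptions \ref{A1}--\ref{A2}, \eqref{fast} and condition 2) of Theorem \ref{T1} hold, with all $g_i=0$. For each $D>0$ there is $c>0$ such that suitable initial states and disturbances with $|d_i|\le D$ give the following.
\begin{enumerate}
\item Under the plain law, both terms on the left of \eqref{rate} are at least $cT^{1/3}$ for large $T$.
\item Under the projected law with any $W_{\max}$, $\limsup\|\mathbf x-\mathbf x^*\|\ge c/(1+\sqrt{W_{\max}})$.
\end{enumerate}
\end{Proposition}
\begin{Proof}
Prescribe $e_j=0$ for $j\ne1$, and let $e=e_1$ be the small solution of $e\phi_0(e)=A(t)\sin t$. Take $A=A_0(1+t)^{-1/3}$ in case 1) and $A=A_0/(1+\sqrt{W_{\max}})$ in case 2), with $A_0$ small. Here $\Delta=U=0$ and
\[
w(t)=\int_0^t\exp\Big(-\int_s^t\gamma\Big)A(s)\sin s\,ds.
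\]
In both cases the factor multiplying $\sin s$ is positive, monotone and at most $A_0$, so $|w|\le2A_0$. In case 1), $\theta+\|R\|\le C\int_0^te^2\le C(1+t)^{1/3}$. In case 2), $\|W\|\le C\sqrt{W_{\max}}$. Either way,
\[
|W^T\psi(e)|\le|w|\phi_0(0)+C\|W\||e|\le CA_0.
\]
Thus \eqref{presc} is bounded by $D$ for small $A_0$.

We have $e=A\sin t/\phi_0(0)+O(A^2)$. After the $r_1-1$ filters, and up to an exponentially decaying term,
\[
x_1-x_1^*=\frac{A\sin(t-(r_1-1)\pi/4)}{2^{(r_1-1)/2}\phi_0(0)}+O(A^2+|\dot A|).
\]
This gives both lower bounds on the actions. In case 1), we also have $\|W\|\ge\theta\ge c\int_0^te^2$.
\end{Proof}

\subsection{Other Activations and Other Inputs}
The next result identifies the property of the network that matters. It covers sigmoids, unequal widths and smooth deep networks whose last layer is adapted.

\begin{Theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} and \eqref{fast} hold, and let the $g_i$ be bounded. Use the plain law with any $k_i,\beta_i>0$, where each $S_i$ is $\mathcal C^2$ and bounded with bounded gradient.
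\begin{enumerate}
\item Suppose that, for every $i$, $\psi_i(0)\ne0$ and some $v_i$ satisfies
\begin{equation}\label{sign}
s\,v_i^T\psi_i(s)>0\ \text{ for }s\ne0,\qquad v_i^T\psi_i'(0)>0.
\end{equation}
Then $\mathbf x(t)\to\mathbf x^*$ from every initial state, with bounded inputs.
\item Suppose that, for some $i$, no function $s\,v^T\psi_i(s)$ is nonnegative without being identically zero. Then some bounded disturbance causes a sustained oscillation.
\end{enumerate}
\end{Theorem}
\begin{Proof}
Part 2) is Lemma \ref{loop} for $M(s\iota_i)=s\psi_i(s)$.

For part 1), fix a player. By \eqref{err}, the derivative of $e^2+\|\hat W\|^2/\beta$ is bounded above, so $e$ and $\hat W$ are $O(\sqrt{1+t})$. As $\Delta$ decays exponentially, $U$, $n$ and $h$ are bounded, say $|h|\le F$. It suffices to show that $e\to0$ and that $W^T\psi(e)$ is bounded.

Normalize $\|v\|=1$ and put $\ell_v(s)=s\,v^T\psi(s)$. By \eqref{sign}, $v\perp\psi(0)$, so $\psi(0),\psi'(0)$ are independent. Lemma \ref{geom} provides $I=[-\delta_0,\delta_0]$. Choose $C_1\ge1$ such that $\ell\le C_1\ell_v$ and $|\phi_1(s)|\le C_1|s|\phi_0(s)$ on $I$. Set
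\[
\epsilon=1/(8C_1),\qquad\delta_1=\min\{\delta_0,\epsilon/(2C_0)\}.
\]
Define $H$ by \eqref{H} with a number $\delta\le\delta_1/2$ to be chosen, and let $Y=\sqrt{H+\theta^2}$. Inequalities \eqref{in} and \eqref{out} remain valid when $e$ leaves $I$, since they used \eqref{G} only for $|e|<\delta$ and did not use the sign of $\theta$. Because $v\perp\mathbf a$,
\begin{equation}\label{Yv}
\int_0^t\ell_v=v^TW(t)\le Y(t).
\end{equation}

Call $t$ a \emph{capture time} if $|e|<\delta$, $\theta>\epsilon Y$ and $|\tilde w|\le C_1\delta Y$. At any other time with $|e|<\delta$,
\[
(1-\lambda)\theta\ell-(\tilde we)_-\phi_0\le\epsilon Y\ell.
\]
This is clear if $\theta\le\epsilon Y$. If $|\tilde w|>C_1\delta Y$, then either $\tilde we>0$ and $\lambda=1$, or $(\tilde we)_-\phi_0\ge Y\ell$. So \eqref{in} gives $\dot Y\le3\epsilon\ell\le\ell_v/2$ when $Y\ge1$. For $|e|\ge\delta$, \eqref{out} gives $Y\dot Y\le|e|(C-k|e|)\le C_\delta\ell_v$, since $\ell_v$ is continuous and positive there. Fix $Y_0\ge\max\{1,2C_\delta,Y(0)\}$.

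If there is no capture time with $Y\ge Y_0$, then $\dot Y\le\ell_v/2$ whenever $Y\ge Y_0$. By \eqref{Yv}, $Y(t)\le Y_0+Y(t)/2$. Thus $e$ and $W$ are bounded and $\ell_v(e)$ is integrable. Barbalat's lemma gives $e\to0$.

Otherwise, let $t_0$ be such a time. At $t_0$ we have $\theta>\epsilon Y_0$, $\|R\|\le\theta/\epsilon$ and $|\tilde w|\le C_1\delta\theta/\epsilon$. As long as $|e|\le\delta_1$ afterwards, $\theta$ is nondecreasing and $\|\dot R\|\le C_0\delta_1\dot\theta$. Hence $\|R\|\le\theta/\epsilon$ persists, $|R^T\phi_2|\le\theta|\phi_1|/2$, and
\begin{equation}\label{trap}
\tfrac d{dt}|e|\le F-\sgn(e)w\phi_0-\theta|\phi_1|/2.
\end{equation}
It follows that $\tilde w^2+e_+^2$ is nonincreasing while $w>B$, and $\tilde w^2+e_-^2$ is nonincreasing while $w<-B$. Therefore $|w|\le B+1+C_1\delta\theta/\epsilon$.

The constants $B,\epsilon,\delta_1$ do not depend on $\delta$. Choose first $\delta$ small and then $Y_0$ large, so that the right side of \eqref{trap} is negative for $\delta_1/2\le|e|\le\delta_1$. Then $e(t)\in I$ for all $t\ge t_0$. Lemma \ref{conv}(a), applied from $t_0$ to $W-W(t_0)$ with the bounded forcing $h-W(t_0)^T\psi(e)$, completes the proof.
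\end{Proof}

\begin{Remark}
The two neurons $1$ and $\tanh(\mathbf 1^T\xi)$ satisfy part 1) wherever $\mathbf x^*$ lies. Two Gaussians of \emph{unequal} widths fall under part 2). Indeed, a nonzero combination that vanishes at $s=0$ has the sign of a quadratic polynomial, so $s$ times it changes sign. Part 2) also applies to a network of any size whose input is $\mathbf y_i$ alone, since $\psi_i$ is then constant. Feeding in the player's own action is therefore essential.
\end{Remark}

Finally, consider the centralized design in which every player uses the same hidden layer $S$ and the same input $\xi_i=\bar{\mathbf x}=[\bar x_1,\dots,\bar x_N]^T$. Although it has more information, this design needs more neurons.

\begin{Theorem}\label{T4}
Let Assumptions \ref{A1}--\ref{A3} and \eqref{fast} hold. Use the plain law with $\xi_i=\bar{\mathbf x}$ and a common locally Lipschitz $S:\mathbb R^N\to\mathbb R^q$.
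\begin{enumerate}
\item Suppose that $S$ is Gaussian, its centers lie in no affine hyperplane, and $\min_ik_i>\eta=(\sum_i\eta_i^2)^{1/2}$. Then $\frac1T\int_0^T\|\mathbf x-\mathbf x^*\|^2dt\to0$ from every initial state.
\item Suppose that $q\le N$ and $S(\mathbf x^*)\ne0$, or that $S$ is Gaussian with centers in an affine hyperplane. Then, for any gains, some bounded disturbance causes a sustained oscillation.
\end{enumerate}
\end{Theorem}
\begin{Proof}
1) Let $\bar\mu$ be the mean of the centers, and let $V$ have rows $(\mu_j-\bar\mu)^T/[S(\mathbf x^*)]_j$. For $\zeta\in\mathbb R^N$, the numbers $t_j=(\mu_j-\bar\mu)^T\zeta$ sum to zero. Hence $G(\zeta)=\zeta^TV^TS(\mathbf x^*+\zeta)$ is a positive multiple of $\sum_jt_j(\exp(2t_j/\rho^2)-1)$, which is positive for $\zeta\ne0$.

Let $\mathcal E=\frac12\sum_i(e_i^2+\|\hat W_i\|^2/\beta_i)$. By \eqref{err},
\[
\dot{\mathcal E}\le-\min_ik_i\|\mathbf e\|^2+\|\mathbf e\|(\eta\|\mathbf x-\mathbf x^*\|+C).
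\]
Integrating and using \eqref{filter} gives
\begin{equation}\label{en}
\mathcal E(T)+c\int_0^T\|\mathbf e\|^2\le C+C\int_0^T\|\mathbf e\|.
\end{equation}
So the solution is global, and both terms on the left are $O(T)$. In particular, $\hat W_i(T)/T\to0$, which means $\frac1T\int_0^TS(\bar{\mathbf x})\mathbf e^T\to0$.

Put $\zeta=\bar{\mathbf x}-\mathbf x^*$. Since $\zeta-\mathbf e$ decays exponentially, $\frac1T\int_0^TG(\zeta)\to0$. For each $\epsilon>0$, compactness gives $\|\zeta\|\le\epsilon+\epsilon\|\zeta\|^2+C_\epsilon G(\zeta)$. Therefore $\int_0^T\|\mathbf e\|=o(T)$. Now \eqref{en} and \eqref{filter} prove the claim.

2) For a subspace $\mathcal U$, let $\mathcal S(\mathcal U)$ be the span of $S(\mathbf x^*+\mathcal U)$. Some subspace satisfies $\dim\mathcal S(\mathcal U)\le\dim\mathcal U$, namely $\mathbb R^N$ in the first case and the line normal to the hyperplane in the second. Take such a $\mathcal U$ of least dimension. It is nonzero because $S(\mathbf x^*)\ne0$.

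Suppose that, for some matrix $V$, $\mathbf e^TV^TS(\mathbf x^*+\mathbf e)$ is nonnegative on $\mathcal U$ and not identically zero. Let $\mathcal T:\mathcal S(\mathcal U)\to\mathcal U$ be $V^T$ followed by orthogonal projection. Let $\mathcal U_1\ne\{0\}$ be its range, and let $\mathcal U_0$ be the orthogonal complement of $\mathcal U_1$ in $\mathcal U$. For $\mathbf e_0\in\mathcal U_0$, $\mathbf e_1\in\mathcal U_1$ and all real $s$,
\[
s\,\mathbf e_1^T\mathcal TS(\mathbf x^*+\mathbf e_0+s\mathbf e_1)\ge0.
\]
Letting $s\to0$ from both sides gives $\mathcal TS(\mathbf x^*+\mathbf e_0)=0$. Hence
\[
\dim\mathcal S(\mathcal U_0)\le\dim\mathcal S(\mathcal U)-\dim\mathcal U_1\le\dim\mathcal U_0,
\]
which contradicts minimality. So Lemma \ref{loop} applies to $M(\mathbf e)=S(\mathbf x^*+\mathbf e)\mathbf e^T$.
\end{Proof}

\section{Numerical Illustration}\label{example}
We evaluate the results in closed form for the five-vehicle game of \cite{Source}. No simulation is reported. Treating each planar coordinate as a player gives $N=10$ and $\mathbf x^*=-\frac12\mathbf 1$, with six first-order and four second-order players. The symmetric part of the game Jacobian is strictly diagonally dominant with positive diagonal, so Assumption \ref{A1} holds. The disturbances are sinusoids. Apart from one quadratic term, the unknown dynamics satisfy $\eta_i\le5$. Without that term, $k_i=6$ meets the gain condition of Theorem \ref{T1}. With it, Remark \ref{local} applies.

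Give every player two neurons $S_\pm$ with centers $\pm\mathbf 1$ and $\rho^2=20$, and impose \eqref{fast}. Then $\mathbf x\to\mathbf x^*$ for any $\beta_i>0$. On the line $\mathbf x^*+s\iota_i$ we have $S_+/S_-=\exp(s/5-1)$. Hence
\[
\mathbf b_i=\frac{[\exp(1),\,-1]^T}{\sqrt{1+\exp(2)}}\approx[0.939,\,-0.345]^T,
\]
and $\mathbf b_i^TS$ is a positive multiple of $S_-\cdot(\exp(s/5)-1)$, which has the sign of $s$.

The weights cannot remain bounded here. If they did, all terms on the right of \eqref{err} other than $d_i$ would become constant over each period, which is incompatible with $e_i\to0$. So $\hat W_i/\|\hat W_i\|$ tends to the same vector for all ten players, although their orders, dynamics and disturbances differ. With the shared input $\bar{\mathbf x}$, these two neurons fail for some bounded disturbance by Theorem \ref{T4}, as does any Gaussian layer with collinear centers.

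\section{Conclusions}\label{conc}
For strongly monotone mixed-order games with Lipschitz dynamics and bounded disturbances, the gradient law gives global and exact seeking with two Gaussian neurons per player, provided that consensus is fast enough and each gain exceeds the player's Lipschitz constant. The weights align with a restoring force and need not approximate the dynamics. Capping them costs an error of order $W_{\max}^{-1/2}$. The analysis assumes exact measurements and a fixed equilibrium. We have not determined whether Theorem \ref{T3} extends to unbounded Lipschitz dynamics, or whether the convergence in Theorem \ref{T4} is pointwise.

\section{Appendix}
\subsection{Proof of Lemma \ref{geom}}
By construction, $\phi_0(0)>0$, $\phi_1(0)=0$, $\phi_1'(0)>0$ and $\phi_2(0)=\phi_2'(0)=0$. Taylor's theorem gives \eqref{G} near zero.

For \eqref{gauss}, $\psi_j'(0)=2\nu_j\psi_j(0)/\rho^2$, which proves independence. The entries $a_j$ of $\mathbf a$ are positive, so $\phi_0>0$ everywhere. With $\bar\nu=\sum_ja_j^2\nu_j$, the vector $\mathbf b$ is a positive multiple of the vector with entries $(\nu_j-\bar\nu)a_j$. Thus $\phi_1(s)$ is a positive multiple of
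\[
\sum_ja_j^2(\nu_j-\bar\nu)\big[\exp\big(2(\nu_j-\bar\nu)s/\rho^2\big)-1\big],
\]
and has the sign of $s$. As $s\to\infty$, $\psi/\|\psi\|$ tends to a nonnegative unit vector supported where $\nu_j$ is largest, and $\mathbf b$ is positive there. The case $s\to-\infty$ is symmetric. Hence $\sgn(s)\phi_1/\|\psi\|$ has a positive lower bound on $|s|\ge\delta_0$. Together with $\|\phi_2\|\le\|\psi\|$, this extends \eqref{G} to $\mathbb R$.

\subsection{Proof of Lemma \ref{loop}}
By separation, the convex cone generated by $M(\mathcal U)$ equals its linear span. It is therefore generated by finitely many values $M(\mathbf e_1),\dots,M(\mathbf e_p)$. Take a nonconstant closed $\mathcal C^1$ curve in $\mathcal U$ that passes through each $\mathbf e_j$ with zero velocity. The time integral of $M$ along it lies in the span, so it equals $-\sum_j\tau_jM(\mathbf e_j)$ for some $\tau_j\ge0$. Insert a pause of length $\tau_j$ at each $\mathbf e_j$.

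\subsection{Proof of Lemma \ref{gain}}
Let $E=\max_{[0,T]}|e|$ in case (a) and $E=\limsup|e|+\frac12$ in case (b). Put $\sigma=F/k$ and $\nu=\max_j|\nu_j|$. We may assume $E\ge\sigma+2\nu+2$. Consider times, large ones in case (b), at which $E-1\le|e|\le E$. By \eqref{G} and \eqref{al} with $\epsilon=1/C_0$,
\[
\sgn(e)W^T\psi(e)\ge-K_\epsilon\Lambda\|\psi(e)\|.
\]
At these times, $\|\psi(e)\|\le\|\alpha\|\exp(-(E-1-\nu)^2/\rho^2)$. The minimum in the definition of $\Lambda$ is at least $\|\alpha\|\exp(-(\sigma+\nu)^2/\rho^2)$. Since $E-1-\nu\ge\sigma+\nu+1$,
\begin{multline*}
\Lambda\|\psi(e)\|\le(1+E)\|\alpha\|\exp\big(-(E-1-\nu)^2/\rho^2\big)\\
+k\sigma\exp(-2\sigma/\rho^2).
\end{multline*}
Consequently, with $K'$ depending only on $\psi$,
\[
\tfrac d{dt}|e|\le-k(E-1)+F+K'(1+k).
\]
If the right side is nonnegative, the claimed bound follows. If it is negative, then in case (a) $|e|$ cannot rise from $E-1$ to $E$, so $E\le|e(0)|+1$. In case (b), $|e|$ would eventually stay at most $E-1$, contrary to the choice of $E$.

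\subsection{Proof of Lemma \ref{conv}}
In both cases, $|h|\le F$ and $|e|\le E$ for large $t$, and \eqref{al} holds for each $\epsilon$ and all large $t$. Choose $s_0,c>0$ with $\phi_1'\ge2c$ on $[-s_0,s_0]\subseteq I$. Let $0<s\le s_0$. Taking $\epsilon$ small in \eqref{al} gives a threshold $\theta_s$, depending only on $s,\psi,I,k,E,F$, such that for large $t$ with $\theta\ge\theta_s$,
\begin{align*}
\sgn(e)W^T\psi(e)&\ge F+1&&\text{if }|e|\ge s,\\
W^T\psi'(\sigma)&\ge c\theta\ge1&&\text{if }|\sigma|\le s_0.
\end{align*}
Suppose $\theta\ge\theta_s$ for all large $t$. The first inequality gives $|e|\le s$ eventually. The output $p=W^T\psi(e)$ satisfies
\[
\dot p=\|\psi\|^2e-\gamma p+W^T\psi'(e)\,(h-ke-p).
\]
By the second inequality, $\frac d{dt}|p|\le-1$ whenever $|p|\ge P=F+kE+E\sup\|\psi\|^2+1$. So $|p|\le P$ eventually.

(a) Here $\theta=\int_0^t\ell$ is nondecreasing. If $\theta\to\infty$, the preceding argument applies for every $s$. Thus $e\to0$ and $p$ is bounded, and $W/\theta\to\mathbf b$ by \eqref{al}. If $\theta$ is bounded, then so is $W$ by \eqref{al}, hence so are $p$ and $\dot e$. Barbalat's lemma then gives $e\to0$.

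For the rate, put $J=\int_0^Te^2$. We have $\frac d{dt}(e^2+\|W\|^2)\le2F|e|$, and $\ell\ge c'e^2$ on the range of $e$ for some $c'>0$. Therefore
\[
(c'J)^2\le\|W(T)\|^2\le e(0)^2+2F\sqrt{TJ}.
\]
This gives $J=O(T^{1/3})$, and then $\|W(T)\|=O(T^{1/3})$.

(b) Let $\underline\theta>\theta_{s_0}$. For large $t$, write $p=w\phi_0(0)+\varsigma e$ with $\varsigma=\int_0^1W^T\psi'(\tau e)d\tau$. Then $\varsigma\ge c\theta$, and $\varsigma$ is bounded because $W$ is. Hence
\[
\dot w=\frac{\phi_0(e)}{\varsigma}\big(p-w\phi_0(0)\big)-\gamma w
\]
implies $\limsup|w|\phi_0(0)\le P$. It follows that $\limsup|e|\le2P/(c\underline\theta)$.

\end{document}
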